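\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\BP}{BP}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp inequalities of inverse hyperbolic tangent in many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

\begin{abstract}
We extend Marwaha's three-variable $\arctanh$ inequality to $n$ variables: for $\lambda\in(0,1]$, it holds exactly when $\lambda\ge\frac{n-3}{2n}$. Its sign-averaged form holds for all $n$ exactly when $\lambda\ge\frac14$. A related inequality shows that the Kesten--Stigum bound is tight in the binary hypertree model of Gu and Polyanskiy for every hyperedge size $r\ge3$ when $\lambda\ge\frac18$, improving their constant $\frac15$.
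\end{abstract}

For $t=(t_1,\dots,t_n)$, let $e_k(t)$ be the $k$th elementary symmetric polynomial, and set
\[
a(t):=e_1(t)+e_3(t)+e_5(t)+\cdots\,,\qquad b(t):=e_2(t)+e_4(t)+\cdots\,.
\]
Our main result is a sharp inequality in any number of variables:

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\lambda\in(0,1]$. The inequality
\begin{equation}\label{eq:main}
a(t)\arctanh\frac{\lambda\,a(t)}{1+\lambda\,b(t)}\ \le\ \lambda\,a(t)\sum_{i\in[n]}\arctanh(t_i)
\end{equation}
holds for all $t\in(-1,1)^n$ if and only if $\lambda\ge\frac{n-3}{2n}$.
\end{theorem}

The case $n=3$ is the theorem of Marwaha~\cite{Mar23}, and it is the last case in which every $\lambda$ is allowed. Marwaha averaged~\eqref{eq:main} over the signs of the $t_i$ to settle a conjecture of Gu and Polyanskiy~\cite{GP23}. For the averaged inequality, we find the best constant that does not depend on $n$.

Following~\cite{Mar23}, write $G_\lambda(t)$ for the left side of~\eqref{eq:main} and $\lambda g(t)$ for the right side. Let $\epsilon$ be uniform on $\{\pm1\}^n$, and let $\epsilon\theta:=(\epsilon_1\theta_1,\dots,\epsilon_n\theta_n)$. Since $\E[\epsilon_i\,a(\epsilon\theta)]=\theta_i$,
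\begin{equation}\label{eq:avg}
\E\,g(\epsilon\theta)=\sum_{i\in[n]}\theta_i\arctanh(\theta_i)\,.
\end{equation}

\begin{theorem}\label{thm:avg}
Let $\lambda\in(0,1]$. For all $n\ge1$ and $\theta\in[0,1)^n$,
\[
\E\,G_\lambda(\epsilon\theta)\le\max\Big\{\lambda,\frac14\Big\}\sum_{i\in[n]}\theta_i\arctanh(\theta_i)\,.
\]
For each $\lambda$, no smaller constant works for all $n$, even if the $\theta_i$ are required to be equal.
\end{theorem}

\begin{corollary}[The Gu--Polyanskiy inequality in $n$ variables]
Let $\lambda\in(0,1]$. If $\lambda\ge\min\{\frac{n-3}{2n},\frac14\}$, then $\E\,G_\lambda(\epsilon\theta)\le\lambda\sum_i\theta_i\arctanh(\theta_i)$ for all $\theta\in[0,1)^n$. This inequality holds for every $n$ if and only if $\lambda\ge\frac14$.
\end{corollary}
\begin{proof}
When $\lambda\ge\frac{n-3}{2n}$, combine Theorem~\ref{thm:main} with~\eqref{eq:avg}. The rest is Theorem~\ref{thm:avg}.
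\end{proof}

These inequalities come from \emph{broadcasting on hypertrees}~\cite{GP23}. Each vertex of a random $r$-uniform hypertree independently has a number of downward hyperedges drawn from a law $D$ with finite mean $\mu$. The root gets a uniform label in $\{\pm1\}$. In each hyperedge independently, with probability $\lambda$ all $r-1$ children copy the label of the parent; otherwise they get independent uniform labels. \emph{Reconstruction is possible} if the mutual information between the root label and the labels at depth $k$, given the hypertree, does not tend to $0$. The Kesten--Stigum (KS) bound is \emph{tight} if reconstruction is impossible whenever $(r-1)\mu\lambda^2\le1$.

The averaged inequality with $n=r-1$ says that a hyperedge contracts the potential $\theta\arctanh\theta$ at the KS rate $\lambda^2$. By Theorem~\ref{thm:avg}, this potential cannot handle all $r$ once $\lambda<\frac14$. We go further by proving a similar inequality for a bounded potential (Lemma~\ref{lem:edge}).

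\begin{theorem}\label{thm:tree}
\begin{enumerate}
\item[(i)] Let $r\ge3$ and $\lambda\in[\frac18,1]$. For every $D$ with $(r-1)\mu\lambda^2\le1$, reconstruction is impossible.
\item[(ii)] Let $\lambda\in(0,\frac1{14}]$. For all sufficiently large $r$, there is a Poisson law $D$ with $(r-1)\mu\lambda^2<1$ for which reconstruction is possible.
\end{enumerate}
\end{theorem}

Gu and Polyanskiy~\cite[Theorem 2]{GP23} proved the conclusion of (i) for $r=3,4$ with $\lambda\in[0,1]$, and for $r\ge5$ with $\lambda\in[\frac15,1]$. They also gave a criterion that lowers $\frac15$ for fixed $r$, but it does not reach $\frac18$ for any $r\ge5$ (Remark~\ref{rem:chi}). For Poisson $D$, Gu~\cite{Gu26} recently proved tightness for $r\le5$ with $\lambda\in[0,1]$ (and in some negative ranges), and for $r=6$ with $\lambda\ge\frac1{46}$. So the gain in (i) is mainly for $r\ge7$. There, tightness is known to fail for small $\lambda$~\cite{GP23,GP24}, for instance for $0<\lambda<0.033$ when $r=10$. Theorem~\ref{thm:tree} places the best constant valid for all $r$ in $[\frac1{14},\frac18]$; we do not determine it.

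\begin{corollary}
Fix $r\ge3$ and $p>q>0$. Give $N$ vertices independent uniform labels in $\{\pm1\}$, and make each $r$-set a hyperedge independently, with probability $p/\binom N{r-1}$ if its labels agree and $q/\binom N{r-1}$ otherwise. Let $\mu=q+2^{1-r}(p-q)$ and $\lambda=2^{1-r}(p-q)/\mu$. If $\lambda\ge\frac18$, then weak recovery of the labels is possible if and only if $(r-1)\mu\lambda^2>1$.
\end{corollary}
\begin{proof}
Weak recovery is possible when $(r-1)\mu\lambda^2>1$~\cite{PZ21,SZ22}. It is impossible whenever reconstruction is impossible for $D=\mathrm{Pois}(\mu)$~\cite[Appendix D]{GP23}, so Theorem~\ref{thm:tree}(i) gives the converse.
\end{proof}

\section{Proof of the main theorem}

We borrow from~\cite{Mar23} the variables $c,d$ and the function $h$:
\[
c:=\prod_{i\in[n]}(1+t_i)\,,\qquad d:=\prod_{i\in[n]}(1-t_i)\,,\qquad h(x):=\ln(1-\lambda+\lambda x)-\lambda\ln x\,.
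\]
The next two facts follow by expanding these products and by applying the AM--GM inequality to them.

\begin{fact}\label{fact:log}
We have $a=\frac{c-d}2$ and $1+b=\frac{c+d}2$. Consequently,
\[
G_\lambda=\frac{c-d}4\ln\frac{1-\lambda+\lambda c}{1-\lambda+\lambda d}\,,\qquad g=G_1\,,\qquad G_\lambda-\lambda g=\frac{c-d}4\big(h(c)-h(d)\big)\,.
\]
\end{fact}

\begin{fact}\label{fact:amgm}
$c^{1/n}+d^{1/n}\le2$.
\end{fact}

Fact~\ref{fact:amgm} will reduce the problem to the diagonal $t=(u,\dots,u)$, where the threshold comes from this estimate:

\begin{lemma}\label{lem:diag}
For $u\in(0,1)$, let
\[
\Lambda_n(u):=\frac12\left(\frac{1-u}{1-(1-u)^n}-\frac{1+u}{(1+u)^n-1}\right).
\]
Then $\Lambda_n(u)\le\frac{n-3}{2n}$, and $\Lambda_n(u)\to\frac{n-3}{2n}$ as $u\to0$.
\end{lemma}
\begin{proof}
Let $\alpha=\frac12\ln(1+u)$ and $\beta=-\frac12\ln(1-u)$. Then $0<\alpha<\beta$. The bound $x\ln x\ge x-1$ at $x=1\pm u$ gives $(1+u)\alpha\ge\frac u2\ge(1-u)\beta$. Since $\frac1{(1+u)^n-1}=\frac{\coth(n\alpha)-1}2$ and $\frac1{1-(1-u)^n}=\frac{\coth(n\beta)+1}2$,
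\[
\Lambda_n(u)=\frac12-\frac{w_n}{4n}\,,\qquad\text{where }\ w_n:=n(1+u)\coth(n\alpha)-n(1-u)\coth(n\beta)\,.
\]
We must show that $w_n\ge6$, and that $w_n\to6$ as $u\to0$. For $n=1$, we have
\[
w_1=\frac{(1+u)(2+u)-(1-u)(2-u)}u=6\,.
\]
The expansion $\coth x=\frac1x+\sum_{j\ge1}\frac{2x}{x^2+\pi^2j^2}$ gives $n\coth(nx)-\coth x=xS(x)$, where
\[
S(x):=\sum_{j\ge1}\frac{2(n^2-1)\pi^2j^2}{(n^2x^2+\pi^2j^2)(x^2+\pi^2j^2)}
\]
is nonnegative, bounded and nonincreasing on $[0,\infty)$. Hence $w_n-6=(1+u)\alpha S(\alpha)-(1-u)\beta S(\beta)$ is nonnegative and tends to $0$ with $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $\lambda=1$ the two sides of~\eqref{eq:main} agree, so let $\lambda\in(0,1)$. We have
\[
xh'(x)=\frac{\lambda(1-\lambda)(x-1)}{1+\lambda(x-1)}\,,
\]
so $h$ is decreasing on $(0,1]$. Define $H(u):=h((1+u)^n)-h((1-u)^n)$. Then $H(0)=0$, and for $u\in(0,1)$ we have $H'(u)=n\lambda(1-\lambda)(U_+^{-1}-U_-^{-1})$, where
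\[
U_+:=(1+u)\left(\frac1{(1+u)^n-1}+\lambda\right)>0\,,\qquad U_-:=(1-u)\left(\frac1{1-(1-u)^n}-\lambda\right)>0\,.
\]
Since $U_--U_+=2(\Lambda_n(u)-\lambda)$, the sign of $H'(u)$ is the sign of $\Lambda_n(u)-\lambda$.

Suppose $\lambda<\frac{n-3}{2n}$. By Lemma~\ref{lem:diag}, $H(u)>0$ for small $u>0$. By Fact~\ref{fact:log}, \eqref{eq:main} fails at $t=(u,\dots,u)$.

Now suppose $\lambda\ge\frac{n-3}{2n}$, so that $H\le0$ on $[0,1)$ by Lemma~\ref{lem:diag}. By Fact~\ref{fact:log} and the symmetry $t\mapsto-t$, it is enough to show $h(c)\le h(d)$ when $c>d$. If $c\le1$, this holds because $h$ is decreasing on $(0,1]$. Otherwise $c=(1+u)^n$ for some $u\in(0,1)$, and Fact~\ref{fact:amgm} gives $d\le(1-u)^n<1$. Therefore $h(c)-h(d)\le H(u)\le0$.
\end{proof}

\section{Proof of the averaged inequality}

From now on, $a,b,c,d$ are evaluated at $t=\epsilon\theta$. Then $\E c=\E d=1$, and the pairs $(c,d)$ and $(d,c)$ have the same law. Define
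\[
C(x):=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\,.
\]
Independence of the $\epsilon_i$ and a comparison of Taylor series give the following.

\begin{fact}\label{fact:ent}
$\E[c\ln c]=\sum_{i\in[n]}C(\theta_i)$. Also $2C(x)\le x\arctanh x$, and the ratio of the two sides tends to $1$ as $x\to0$.
\end{fact}

The product $cd=\prod_i(1-\theta_i^2)$ does not depend on $\epsilon$. So the average runs along a hyperbola, and there we can use convexity:

\begin{lemma}\label{lem:convex}
Fix $\sigma\in(0,1]$. For $m\ge\sigma$, let $x,y>0$ satisfy $x+y=2m$ and $xy=\sigma^2$, and define
\[
J(m):=\frac{x\ln x+y\ln y}4-\frac{x-y}4\ln\frac{3+x}{3+y}\,.
\]
Then $J$ is convex on $[\sigma,\infty)$, and $J(1)\ge0$.
\end{lemma}
\begin{proof}
Since $\frac{\sigma+x}{\sigma+y}=\sqrt{x/y}$, the first term of $J$ equals $\frac m2\ln\sigma+\frac{x-y}4\ln\frac{\sigma+x}{\sigma+y}$. Thus
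\[
J(m)=\frac m2\ln\sigma+\int_\sigma^3\frac{(x-y)^2}{4(w+x)(w+y)}\,\mathrm dw=\frac m2\ln\sigma+\int_\sigma^3\frac{m^2-\sigma^2}{w^2+2mw+\sigma^2}\,\mathrm dw\,.
\]
The second derivative of the last integrand in $m$ is $2(w^2-\sigma^2)^2/(w^2+2mw+\sigma^2)^3\ge0$, so $J$ is convex. At $m=1$ we have $\{x,y\}=\{1\pm\tau\}$ with $\tau=\sqrt{1-\sigma^2}$, and
\[
J(1)=\frac{C(\tau)}2-\tau\arctanh\frac\tau4=\sum_{j\ge1}\frac{\tau^{2j}}{2j-1}\left(\frac1{4j}-\frac1{4^{2j-1}}\right)\ge0\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $T:=\sum_i\theta_i\arctanh(\theta_i)$. Apply Lemma~\ref{lem:convex} with $\sigma^2=cd$. By Facts~\ref{fact:log} and~\ref{fact:ent} and Jensen's inequality,
\[
\frac12\sum_{i\in[n]}C(\theta_i)-\E\,G_{1/4}=\E\,J\Big(\frac{c+d}2\Big)\ge J(1)\ge0\,.
\]
So $\E\,G_{1/4}\le T/4$. For other values of $\lambda$, write
\[
G_\lambda=\frac{|c-d|}4\int_{\min(c,d)}^{\max(c,d)}\frac{\lambda}{1+\lambda(x-1)}\,\mathrm dx\,.
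\]
This shows that $G_\lambda$ is nondecreasing in $\lambda$, which settles $\lambda\le\frac14$. It also shows that $\E\,G_\lambda/\lambda$ is convex in $\lambda$. That function is at most $T$ at $\lambda=\frac14$, and equals $T$ at $\lambda=1$ by~\eqref{eq:avg}. This settles $\lambda\in[\frac14,1]$.

We turn to optimality. Taking $n=1$ and $\theta_1\to0$ shows that the constant is at least $\lambda$. Next, by symmetry,
\[
2\,\E\,G_\lambda=\E[c\ln(1-\lambda+\lambda c)]-\E[c\ln(1-\lambda+\lambda d)]\,.
\]
The first expectation is at least $\E[c\ln(\lambda c)]=\sum_iC(\theta_i)+\ln\lambda$. Since $c$ is a probability density, Jensen's inequality bounds the second by $\ln(1-\lambda+\lambda\sigma^2)\le0$. So when every $\theta_i$ equals $x\in(0,1)$,
\[
\frac{\E\,G_\lambda}T\ge\frac{nC(x)+\ln\lambda}{2nx\arctanh x}\,.
\]
Let $n\to\infty$ and then $x\to0$. By Fact~\ref{fact:ent}, the right side tends to $\frac14$.
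\end{proof}

\section{Proof of the reconstruction bounds}

We combine two known methods. One is to track a potential that is subadditive at vertices and contracts at hyperedges~\cite{KF09,GP23}. The other is to round channels in the less-noisy order, which was used for rigorous numerical bounds in~\cite{GRP20,Gu26}. We choose a potential that rounding preserves exactly:
\[
\Phi(x):=x^2+\Big(x^2-\frac{36}{49}\Big)_+\,,\qquad x\in[-1,1]\,.
\]
Here $y_+=\max(y,0)$. Note that $\Phi(\frac67)=\frac{36}{49}$ and $\Phi(1)=\frac{62}{49}$. For $x\in(0,1]$, let
\[
\psi(x):=\frac{\Phi(x)}x=x+\kappa(x)\,,\qquad\kappa(x):=\Big(x-\frac{36}{49x}\Big)_+\,,
\]
with $\psi(0)=\kappa(0)=0$. The function $\kappa$ is nondecreasing, $2$-Lipschitz, and zero on $[0,\frac67]$. Finally, let $\gamma(x):=\psi\big(\frac x{x+14}\big)$ for $x\ge0$.

\begin{lemma}\label{lem:swap}
For all $x\ge0$, we have $\gamma(2x)-\frac{13}{14}\gamma\big(\frac{13x}7\big)-\frac1{14}\gamma\big(\frac x7\big)\le\frac{13}{196}$.
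\end{lemma}
\begin{proof}
The three arguments of $\psi$ are $u=\frac x{x+7}$, $v=\frac{13x}{13x+98}$ and $w=\frac x{x+98}$, with $u\ge v\ge w$. Let $\Delta:=(x+7)(13x+98)(x+98)$. The linear part of $\psi$ contributes
\[
u-\frac{13}{14}v-\frac1{14}w=\frac{91x(x+14)}\Delta\le\frac7{x+98}\left(1-\frac{49}{(x+7)^2}\right).
\]
This is at most $\frac1{14}\cdot\frac{176}{225}$ for $x\le8$, and at most $\frac7{106}$ for $x\ge8$. Both numbers are below $\frac{13}{196}$. If $x\le42$, then $u\le\frac67$, so $\kappa$ contributes nothing and we are done.

If $x>42$, then $\kappa$ contributes at most
\[
\frac{13}{14}\big(\kappa(u)-\kappa(v)\big)+\frac{\kappa(u)}{14}\le\frac{13}7(u-v)+\frac17\Big(u-\frac67\Big)=\frac1{49}-\frac{98(x+98)}\Delta\,.
\]
It remains to check that $91x(x+14)-98(x+98)\le\frac9{196}\Delta$, that is,
\[
117x^3-4669x^2-57624x+2487436\ge0\,.
\]
This cubic equals $499408$ at $x=42$. Its derivative $x(351x-9338)-57624$ is positive for $x\ge42$.
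\end{proof}

For $\lambda\in(0,1)$ and $\theta\in[0,1]^n$, define
\[
V_\lambda(\theta):=\E\left[(1+\lambda b)\,\Phi\Big(\frac{\lambda a}{1+\lambda b}\Big)\right].
\]
With $x\arctanh x$ in place of $\Phi(x)$, this would be $\lambda\,\E\,G_\lambda$. So the next lemma is a counterpart of Theorem~\ref{thm:avg}.

\begin{lemma}\label{lem:edge}
Let $\lambda\in[\frac18,\frac15]$ and $\theta\in\{0,\frac67,1\}^n$. Then $V_\lambda(\theta)\le\lambda^2\sum_i\Phi(\theta_i)$. If at least two of the $\theta_i$ are nonzero, then $V_\lambda(\theta)\le\lambda^2\big(\sum_i\Phi(\theta_i)-\frac1{40}\big)$.
\end{lemma}
\begin{proof}
Zero coordinates affect neither side. If at most one coordinate is nonzero, say $\theta_1$, then $V_\lambda(\theta)=\Phi(\lambda\theta_1)=\lambda^2\theta_1^2\le\lambda^2\Phi(\theta_1)$. So assume $n\ge2$ and $\theta\in\{\frac67,1\}^n$.

We first remove $d$. Let $\tau_\lambda(x):=\frac{\lambda x}{2+\lambda(x-2)}$ and $\Gamma_\lambda(x):=\psi(\tau_\lambda(x))/\lambda$. If $c\ge d$, then $0\le a\le\frac c2$ and $\frac{\lambda a}{1+\lambda b}\le\tau_\lambda(c)$, so
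\[
(1+\lambda b)\,\Phi\Big(\frac{\lambda a}{1+\lambda b}\Big)=\lambda a\,\psi\Big(\frac{\lambda a}{1+\lambda b}\Big)\le\frac{\lambda^2}2\,c\,\Gamma_\lambda(c)\,.
\]
The case $d\ge c$ is symmetric. Hence $V_\lambda(\theta)\le\lambda^2\,\E[c\,\Gamma_\lambda(c)]$.

Next we reduce to $\lambda=\frac18$, where $\Gamma_{1/8}=8\gamma$. We claim that $\Gamma_\lambda(x)\le8\gamma(x)+0.03$ for all $x\ge0$.
\begin{itemize}
\item If $x\le2$, then $\Gamma_\lambda(x)=\frac x{2+\lambda(x-2)}$. Its derivative in $\lambda$ is $\frac{x(2-x)}{(2+\lambda(x-2))^2}\le\frac{25}{64}$, and $\frac{25}{64}(\frac15-\frac18)<0.03$.
\item If $x>2$, write $\tau=\tau_\lambda(x)$. Except at $\tau=\frac67$,
\[
\frac{\partial\ln\Gamma_\lambda(x)}{\partial\ln\lambda}=\frac{\tau\psi'(\tau)}{\psi(\tau)}\cdot\frac2{2+\lambda(x-2)}-1\,.
\]
For $\tau<\frac67$, the first factor is $1$ and the second is less than $1$. For $\tau>\frac67$, the first is at most $3$ and the second equals $\frac{1-\tau}{1-\lambda}\le\frac5{28}$. So $\Gamma_\lambda(x)$ is nonincreasing in $\lambda\in[\frac18,\frac15]$.
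\end{itemize}
Since $8\cdot0.007-0.03>\frac1{40}$, it now suffices to prove
\begin{equation}\label{eq:W}
\E[c\,\gamma(c)]\le\frac18\sum_{i\in[n]}\Phi(\theta_i)-0.007\,.
\end{equation}

The left side is $\E\,\gamma(Y_1\cdots Y_n)$, where the $Y_i$ are independent and $Y_i=1\pm\theta_i$ with probability $\frac{1\pm\theta_i}2$. Change one $\theta_i$ from $\frac67$ to $1$. By Lemma~\ref{lem:swap} with $x=\prod_{j\ne i}Y_j$, the left side of~\eqref{eq:W} grows by at most $\frac{13}{196}$. The right side grows by exactly $\frac{13}{196}$. So we may assume that every $\theta_i$ is $\frac67$, and~\eqref{eq:W} becomes
\[
W_n:=\sum_{k=0}^n\binom nk\frac{13^k}{14^n}\,\gamma\Big(\frac{13^k}{7^n}\Big)\le\frac{9n}{98}-0.007\,.
\]
For $n\ge14$ this holds because $\gamma\le\frac{62}{49}$ and $\frac{9n}{98}\ge\frac{63}{49}$. The other twelve cases are finite sums of rational numbers. In the table, $W_n$ is rounded up and $\frac{9n}{98}$ is rounded down.
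\begin{center}\small
\begin{tabular}{c|cccccccccccc}
$n$&2&3&4&5&6&7&8&9&10&11&12&13\\\hline
$W_n$&.173&.258&.356&.452&.534&.600&.714&.799&.856&.895&.956&1.008\\
$9n/98$&.183&.275&.367&.459&.551&.642&.734&.826&.918&1.010&1.102&1.193
\end{tabular}
\end{center}
In every column the difference is at least $0.007$.
\end{proof}

To apply this to hypertrees, we recall some background from~\cite{GP23,Gu26}. A symmetric channel $P$ with input in $\{\pm1\}$ is equivalent to the following: draw a \emph{bias} $\theta_P\in[0,1]$, reveal it, and reveal a copy of the input that is correct with probability $\frac{1+\theta_P}2$. For a uniform input, the mutual information is $I(P)=\E\,C(\theta_P)\le\E\,\theta_P^2$.

Let $n=r-1$. Let $\mathcal H(P)$ be the channel from the parent in one hyperedge to observations of its $n$ children, each through $P$. Given the biases $\theta\in[0,1]^n$ and the parent label $\pm1$, the observed signs equal $\epsilon$ with probability $2^{-n}(1+\lambda b\pm\lambda a)$. Thus, given $\theta$, the bias of $\mathcal H(P)$ is $\frac{\lambda|a|}{1+\lambda b}$, where $\epsilon$ has weight $2^{-n}(1+\lambda b)$. Let $\mathcal S(P)$ be the channel that draws $j\sim D$ and observes its input through $j$ independent copies of $P$, and let $\BP:=\mathcal S\circ\mathcal H$. Reconstruction is impossible exactly when $I(\BP^k(\mathrm{Id}))\to0$, where $\mathrm{Id}$ is the channel with bias $1$.

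Write $P\preceq Q$ if $Q$ is less noisy than $P$. We need only these properties of this preorder:

\begin{fact}[{\cite{RP19}; see \cite[Section 2.2 and Lemma 6]{Gu26}}]\label{fact:ln}
If $P\preceq Q$, then $I(P)\le I(Q)$, $\mathcal H(P)\preceq\mathcal H(Q)$ and $\mathcal S(P)\preceq\mathcal S(Q)$. If the biases can be coupled so that $\E[\theta_Q^2\mid\theta_P]\ge\theta_P^2$, then $P\preceq Q$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
(i) The range $\lambda\ge\frac15$ is covered by the result of~\cite[Theorem 2]{GP23} quoted after Theorem~\ref{thm:tree}, and the case $\mu=0$ is trivial. So let $\lambda\in[\frac18,\frac15]$ and $\mu>0$. Write $\Phi(P):=\E\,\Phi(\theta_P)$.

Define $\mathcal R(P)$ by randomly rounding $\theta_P^2$ to its neighbors in $\{0,\frac{36}{49},1\}$, preserving the conditional mean. Then $P\preceq\mathcal R(P)$ by Fact~\ref{fact:ln}. Also $\Phi(\mathcal R(P))=\Phi(P)$, because $\Phi(x)$ is affine in $x^2$ between these points. Let
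\[
P_0:=\mathrm{Id}\,,\qquad Q_k:=\mathcal R(\mathcal H(P_k))\,,\qquad P_{k+1}:=\mathcal R(\mathcal S(Q_k))\,,\qquad x_k:=\Phi(P_k)\,.
\]
By induction $\BP^k(\mathrm{Id})\preceq P_k$, so $I(\BP^k(\mathrm{Id}))\le x_k$.

The bias of $P_k$ is nonzero with probability at least $\frac{49}{62}x_k$. Since $n\ge2$, averaging Lemma~\ref{lem:edge} over $n$ independent copies of this bias gives
\[
\Phi(Q_k)\le\lambda^2\left(nx_k-\frac1{40}\Big(\frac{49}{62}x_k\Big)^2\right)\le\lambda^2\Big(nx_k-\frac{x_k^2}{70}\Big)\,.
\]
Now observe one input through $j$ copies of $Q_k$, and condition on their biases $\theta_1,\dots,\theta_j$. If at most one is nonzero, the combined channel has potential $\sum_i\Phi(\theta_i)$. Otherwise its potential is at most $\frac{62}{49}<\frac{72}{49}\le\sum_i\Phi(\theta_i)$. Averaging and using $n\mu\lambda^2\le1$, we get
\[
x_{k+1}\le\mu\,\Phi(Q_k)\le x_k-\frac{\mu\lambda^2}{70}x_k^2\,.
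\]
Hence $x_k\to0$.

\medskip
(ii) Let $\mu=0.999/(n\lambda^2)$, and let $P$ have constant bias $\sqrt{2/n}$. We show that $P\preceq\BP(P)$ for large $n$. Since $P\preceq\mathrm{Id}$, this gives $I(\BP^k(\mathrm{Id}))\ge I(P)>0$ for all $k$.

Set every $\theta_i=\sqrt{2/n}$, and let $z:=a(\epsilon\theta/2)$. By the Cauchy--Schwarz inequality and symmetry,
\[
\frac{\E\,\theta_{\mathcal H(P)}^2}{\lambda^2}=\E\,\frac{a^2}{1+\lambda b}\ge\frac{(\E[az])^2}{\E[z^2(1+\lambda b)]}=\frac{(\E[az])^2}{(1-\lambda)\E[z^2]+\lambda\,\E[z^2c]}\,.
\]
For fixed $s_1,s_2,s_3$, we have $\E\prod_{l\in[3]}\prod_{i\in[n]}(1+s_l\epsilon_i\theta_i)=\big(1+\frac2n(s_1s_2+s_2s_3+s_3s_1)\big)^n$. So as $n\to\infty$,
\[
(\E[az])^2\to\sinh^2(1)>1.381\,,\quad\E[z^2]\to\sinh\tfrac12<0.522\,,\quad\E[z^2c]\to\frac{e^{5/2}+e^{-3/2}-2e^{-1/2}}4<2.8\,.
\]
For $\lambda\le\frac1{14}$ and large $n$, this gives $\E\,\theta_{\mathcal H(P)}^2\ge2.01\lambda^2$. The mean squared bias is the second moment of the posterior mean, so it cannot increase if we discard all hyperedges but the first. Therefore
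\[
\E\,\theta_{\BP(P)}^2\ge(1-e^{-\mu})\cdot2.01\lambda^2=\frac{2.01\cdot0.999-o(1)}n\ge\frac2n
\]
for large $n$. By Fact~\ref{fact:ln}, $P\preceq\BP(P)$.
\end{proof}

\begin{remark}\label{rem:chi}
The criterion in~\cite[Theorem 2(ii)]{GP23} uses the potential $x^2$. At $\lambda=\frac18$, it reaches the KS bound only if $\E\,\delta(Z)\le0$ for every $Z\sim\mathrm{Bin}(r-1,p)$, where $\delta(0)=0$ and $\delta(i)=\frac8{1+14\cdot2^{-i}}-i$ for $i\ge1$. This fails for every $r\ge5$. Indeed, $\delta(i)>0$ exactly for $4\le i\le7$, so for $5\le r\le8$ we can take $p=1$. For $r>8$, the sequence $\Pr[Z=i]\,i!/4^i$ is log-concave, and we can choose $p$ so that it takes the same value $\rho>0$ at $i=4$ and $i=7$. It is then at least $\rho$ for $4\le i\le7$ and at most $\rho$ elsewhere, so $\E\,\delta(Z)\ge\rho\sum_{i\ge0}\delta(i)4^i/i!$. The positive terms of this series add up to more than $11$, and the negative terms to more than $-6$.
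\end{remark}

\end{document}
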